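\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}

\begin{document}
\title{Simultaneous Boundary Output Feedback Stabilization of\\ Magnetizable Piezoelectric Beams of Different Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Undamped magnetizable piezoelectric beams of a fixed material are considered, each free at both ends, measured at the left end and actuated at the right end. The known non-collocated observer for this model contains a copy of the beam, and hence its length. We ask which sets of lengths can share one controller. It is proved that a single well-posed linear time-invariant controller can exponentially stabilize a set of lengths if and only if the set is finite. For controllers built from finitely many gains, integrators and delays, a class that contains the observer design, all stabilizable pairs of lengths are determined. The answer depends on the ratio $\kappa$ of the two wave speeds. If $\kappa$ is a quotient of integers of opposite parity, every pair is stabilizable. If $\kappa$ is a quadratic irrational, the stabilizable length ratios are those in $\Q(\kappa)$, with two explicit families removed. For every other $\kappa$, such a controller exists for a set of lengths exactly when the set is finite and commensurable.
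\end{abstract}

\section{Introduction}

Piezoelectric materials convert mechanical energy into electrical energy and back, and so serve as both actuators and sensors. If magnetic effects are retained, a piezoelectric beam carries two coupled waves that travel at different speeds \cite{MO}. The arithmetic of these speeds matters for control. With a single collocated voltage controller, exponential stability is obtained when their ratio is a quotient of integers of opposite parity, and fails for almost all materials \cite{MO,O}. Two collocated controllers remove this restriction \cite{Ramos}, and their feedback law does not involve the length of the beam.

When the sensors and the actuators are at opposite ends, the controller has to account for the time that a wave needs to cross the beam. \"Ozer, Rasaq and Khalilullah \cite{ORK} do this with an observer that is a copy of the beam. It is then natural to ask how closely a non-collocated controller is tied to its beam: \emph{which sets of lengths can be stabilized by one and the same controller?}

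\subsection{The PDE Model and Earlier Stabilization Results}

Let $\rho,\mu,\alpha_1,\beta,\gamma$ be positive material constants, fixed throughout, and put
\[
M=\begin{bmatrix}\rho&0\\0&\mu\end{bmatrix},\qquad
A=\begin{bmatrix}\alpha_1+\gamma^2\beta&-\gamma\beta\\-\gamma\beta&\beta\end{bmatrix}.
\]
As in \cite{ORK}, the longitudinal displacement $w$ and the total charge $p$ of a beam of length $L$ satisfy
\begin{equation}\label{pde}
M\begin{bmatrix}\ddot w\\ \ddot p\end{bmatrix}=A\begin{bmatrix}w_{xx}\\p_{xx}\end{bmatrix}\ \text{ on }(0,L),\qquad
A\begin{bmatrix}w_x\\p_x\end{bmatrix}(0,t)=0,\qquad
A\begin{bmatrix}w_x\\p_x\end{bmatrix}(L,t)=\vec U(t).
\end{equation}
The measured output is $(w,p,\dot w,\dot p)(0,t)$, and the state space is $\mathcal H=(H^1(0,L))^2\times(L^2(0,L))^2$.

Observer-based stabilization of one known plant is well developed. See \cite{GX,KGBS} for non-collocated strings and \cite{FP} for abstract boundary control systems. It is also known that feedback loops around undamped waves can be destabilized by suitable small delays \cite{Datko,LRW}. Closest to our setting, Bastin, Coron and Hayat \cite{BCH} treat a one-speed analogue of \eqref{pde}. They show that a two-parameter family of delayed feedback laws is not robust to errors in the speed, and that diffusion restores robustness for the dead-beat law. Non-robustness means that some nearby plants are lost. It does not describe the sets of plants that can be kept.

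That is a problem of simultaneous stabilization \cite{VV}. For two scalar plants with coprime factorizations over $H^\infty$, Treil's theorem \cite{Treil} gives a common controller with complex coefficients, and Wick \cite{Wick} proved a real version under a sign condition. Treil's theorem fails in algebras generated by incommensurable delays \cite{MS}. For three or more plants, further obstructions occur already in finite dimensions \cite{BGMR}.

\subsection{The Closed-loop System}

Choose a real matrix $V$ with $V^{T}MV=I$ and $V^{T}AV=\diag(\zeta_1^{-2},\zeta_2^{-2})$, where $\zeta_1>\zeta_2>0$ are the reciprocal wave speeds. Set
\[
\Sigma=\zeta_1+\zeta_2,\qquad \kappa=\zeta_2/\zeta_1 .
\]
Every $\kappa\in(0,1)$ occurs, since $\kappa+1/\kappa=2+\gamma^2\beta/\alpha_1$ when $\mu/\beta=\rho/\alpha_1$. With $(w,p)^T=Vv$ and $f=\diag(\zeta_1,\zeta_2)V^T\vec U$, the system \eqref{pde} becomes
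\[
\zeta_k^2\ddot v_k=v_{k,xx},\qquad v_{k,x}(0,t)=0,\qquad v_{k,x}(L,t)=\zeta_kf_k(t),\qquad k=1,2 .
\]
This change of variables does not depend on $L$. The output is now $(y,\dot y)$, where $y(t)=v(0,t)$. By d'Alembert's formula,
\begin{equation}\label{dal}
2v_k(x,t)=y_k(t+\zeta_kx)+y_k(t-\zeta_kx),\qquad
\dot y_k(t+L\zeta_k)-\dot y_k(t-L\zeta_k)=2f_k(t).
\end{equation}
The state at time $t$ corresponds, with equivalent norms, to the restrictions $y_k\in H^1(t-L\zeta_k,t+L\zeta_k)$. The transfer matrix from $f$ to $\dot y$ is $S_L^{-1}$, where
\[
S_L(s)=\diag\big(\sinh(sL\zeta_1),\ \sinh(sL\zeta_2)\big).
\]

A transfer matrix is \emph{well-posed} if it is bounded and analytic on some right half-plane and real on the real axis there. A function is \emph{stable} if it extends to a bounded analytic function on $\Re s>-\sigma$ for some $\sigma>0$. A \emph{controller} is a feedback law
\begin{equation}\label{law}
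f=-\mathcal C_1\dot y-\mathcal C_0y+d,
\end{equation}
where $\mathcal C_0,\mathcal C_1$ are causal linear time-invariant operators on signals defined for $t\ge0$, with well-posed $2\times2$ transfer matrices $C_0,C_1$. The signal $d$ is a disturbance. The controller may be infinite-dimensional or unstable. We write $C=C_1+C_0/s$.

The loop \eqref{dal}--\eqref{law} is solved uniquely in steps of length $L\zeta_2$. We say that the controller \emph{stabilizes} $L$ if there are $K,\sigma>0$ such that all solutions satisfy
\begin{equation}\label{stab}
\|(v,\dot v)(t)\|_{\mathcal H}\le Ke^{-\sigma t}\big(\|(v,\dot v)(0)\|_{\mathcal H}+\|e^{\sigma\,\cdot}d\|_{L^2(0,\infty)}\big),\qquad t\ge0 .
\end{equation}
It stabilizes a set of lengths if it stabilizes each member. The constants $K,\sigma$ may depend on the member.

\begin{lemma}\label{freq}
\textup{(a)} If a controller stabilizes $L$, then $G_L:=(S_L+C)^{-1}$ is stable.

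\textup{(b)} Let $C_1$ be well-posed. Suppose that $H_j=(S_{L_j}+C_1)^{-1}$ is stable for $j=1,\dots,m$ and that $H_1(0)$ is invertible. Then, for all small $\eta>0$, the controller with this $C_1$ and with $C_0=\eta H_1(0)^{-1}$ stabilizes $L_1,\dots,L_m$.
\end{lemma}

\begin{proof}
(a) For zero initial data, $G_L$ is the transfer matrix of $d\mapsto\dot y$. Split $d$ into pieces supported in $[n,n+1]$. Time invariance and \eqref{stab} give
\[
\|(v,\dot v)(t)\|_{\mathcal H}\le K\sum_{0\le n\le t}e^{-\sigma(t-n-1)}\|d\|_{L^2(n,n+1)} .
\]
The left side controls $\|\dot y\|_{L^2(t,t+L\zeta_2)}$. By Young's inequality, $d\mapsto\dot y$ is bounded for the norm $\|e^{\sigma\,\cdot/2}d\|_{L^2}$. Hence $G_L$ is stable.

(b) We have $H_1-H_j=H_1(S_{L_j}-S_{L_1})H_j$, so $H_j(0)=H_1(0)$. Therefore $R_j=(H_jH_1(0)^{-1}-I)/s$ is stable, and
\[
sI+H_jC_0=(s+\eta)\Big(I+\frac{\eta s}{s+\eta}R_j\Big).
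\]
Since $|s|\le|s+\eta|$ for $\Re s\ge-\eta/2$, the matrix $(s+1)(sI+H_jC_0)^{-1}$ is stable for small $\eta$. The product $H_jC_1=I-H_jS_{L_j}$ is also stable, because its first form is bounded far to the right and its second form is bounded on vertical strips.

Extend the initial restrictions of $y$ boundedly to a compactly supported $H^1$ function $\tilde y$. Let $\tilde f$ be the input that \eqref{dal} assigns to $\tilde y$. Then $y-\tilde y$ has zero initial data. With $\mathcal L$ denoting the Laplace transform,
\[
\mathcal L(y-\tilde y)=(sI+H_jC_0)^{-1}\big[H_j\,\mathcal L(d-\tilde f-C_0\tilde y)-H_jC_1\,\mathcal L\dot{\tilde y}\big].
\]
The Paley--Wiener theorem bounds $e^{\sigma t}y$ in $H^1(0,\infty)$ for small $\sigma>0$, and \eqref{stab} follows.
\end{proof}

\subsection{Non-collocated Observers and Delay Controllers}

We call \eqref{law} a \emph{delay controller} if the entries of $C_0$ and $C_1$ are real rational functions of finitely many variables
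\[
1/s,\ e^{-h_1s},\ \dots,\ e^{-h_ns}\qquad(h_1,\dots,h_n>0),
\]
with denominators that are nonzero when all these variables vanish. Such a controller is a finite network of gains, integrators and delay lines. The delays are arbitrary. A \emph{Dirichlet polynomial} is a finite sum $\sum c_\lambda e^{-\lambda s}$ with all $\lambda\ge0$.

The observer-based design of \cite{ORK} is a delay controller for all positive gains. Indeed, an observer of length $\hat L$ consists of delay lines with delays $\hat L\zeta_1$ and $\hat L\zeta_2$. Its boundary conditions are solved for the outgoing waves by inverting matrices $\mathcal Z+K+K'/s$, where the impedance matrix $\mathcal Z$ and the velocity gain $K$ are positive definite.

\subsection{Contributions}

Theorems \ref{finite} and \ref{infinite} show that a set of lengths is stabilized by one controller \eqref{law} if and only if it is finite. Any finite set can be handled with arbitrarily small gain. No infinite set can be handled, even if it is discrete or commensurable, and even though no uniform decay rate is requested.

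Theorem \ref{pairs} determines all pairs of lengths that share a delay controller. Unless $\kappa$ is a quadratic irrational or a quotient of integers of opposite parity, Corollary \ref{generic} extends this to arbitrary sets. For such materials, two beams of incommensurable lengths have a common controller, but no common controller made of finitely many observers, delays and ordinary differential equations.

To our knowledge these characterizations are new. The classical tools used in the proofs are credited where they appear.

\section{Stabilization of Finite Families by Interpolation}

The poles of $1/\sinh(\tau s)$ have residues of alternating sign. Poles of different beams with opposite signs may coincide or be arbitrarily close, and a first-order perturbation then pushes them in opposite directions. We therefore separate the poles along the imaginary axis before moving them to the left.

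Let $\Pi=\{\Re s>-1\}$. We use the following case of Carleson's interpolation theorem \cite[Ch.~VII]{Garnett}. For each $\varrho>0$ there is a constant $K(\varrho)$ such that, for every $\varrho$-separated sequence in the strip $|\Re s|\le1/2$:
\begin{itemize}
\item[(I1)] bounded data on the sequence are interpolated by a function in $H^\infty(\Pi)$ whose norm is at most $K(\varrho)$ times their supremum;
\item[(I2)] the Blaschke product $B$ of $\Pi$ with these zeros satisfies $|B|\ge1/K(\varrho)$ at the points of the strip whose distance from the sequence is at least $\varrho/2$.
\end{itemize}
Both (I2) and Carleson's condition follow from separation and the bound $1-|B_a(s)|^2\le9/(1+|\Im(s-a)|^2)$ for the Blaschke factor $B_a$ with zero $a$. Step 2 below is the divided-difference construction for finite unions of interpolating sequences; compare \cite{Vasyunin}.

\begin{lemma}\label{scalar}
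Let $\tau_1,\dots,\tau_m>0$ be distinct and let $b>0$. There is $c\in H^\infty(\Pi)$, real on the real axis, such that $|c|\le b$ on $\Re s\ge0$ and $1/(\sinh(\tau_js)+c(s))$ is stable for every $j$. If the $\tau_j$ are commensurable, $c$ can be taken to be a Dirichlet polynomial.
\end{lemma}

\begin{proof}
Fix $0<\varrho<\min\{1/2,\ \pi/(2m\max_j\tau_j)\}$. Let $D_{j,n}$ be the open disc of radius $\varrho$ about $i\pi n/\tau_j$, for $n\in\mathbb Z$. After decreasing $b$, we may assume that
\begin{equation}\label{outside}
|\sinh(\tau_js)|\ge2b\qquad\text{for } s\notin\textstyle\bigcup_nD_{j,n},\quad j=1,\dots,m .
\end{equation}
Let $\mathcal O$ be the union of all the discs. In a chain of at most $m+1$ overlapping discs the centres are less than $2m\varrho$ apart, so the indices $j$ are all different. Hence each component $\Omega$ of $\mathcal O$ consists of at most $m$ discs, with different $j$. The component $\Omega_0$ of the origin consists of the discs $D_{j,0}$.

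\emph{Step 1: separating the poles.} Let $\delta>0$ be small. On $\Omega_0$ put
\[
\varphi_0=\delta,\qquad a_{j,0}=-\operatorname{arsinh}(\delta)/\tau_j .
\]
For every other component $\Omega$ we shall choose $t_\Omega\in[-\delta,\delta]$, with $t_{\overline\Omega}=-t_\Omega$, and put
\[
\varphi_0=i\sin t_\Omega\ \text{ on }\Omega,\qquad
a_{j,n}=i\,\frac{\pi n-(-1)^nt_\Omega}{\tau_j}\ \text{ if }D_{j,n}\subset\Omega .
\]
Thus $\varphi_0$ is locally constant on $\mathcal O$, $|\varphi_0|\le\delta$, and $\sinh(\tau_ja_{j,n})=-\varphi_0(a_{j,n})$. For small $\delta$, each $a_{j,n}$ is within $\varrho/4$ of the centre of its disc.

The difference of two of these points in $\Omega\ne\Omega_0$ is an affine function of $t_\Omega$. Its slope has modulus at least $\min_{j\ne j'}|\tau_j^{-1}-\tau_{j'}^{-1}|$. There are at most $m(m-1)/2$ such functions, so $t_\Omega$ can be chosen at distance at least $\delta/m^2$ from all their roots. The whole family $\{a_{j,n}\}$ is then $\varrho'$-separated for some $\varrho'=\varrho'(\delta)>0$. Define
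\[
s_{j,n}=a_{j,n}-\eta,\qquad 0<\eta<\varrho/4 .
\]

\emph{Step 2: interpolation.} For fixed $j$, the sequence $(s_{j,n})_n$ is $\varrho$-separated and stays at distance at least $\varrho/2$ from $\partial\mathcal O$. Let $B_j$ be its Blaschke product. For $j=1,\dots,m$ in turn, let $g_j$ interpolate $\varphi_{j-1}$ on this sequence as in (I1), and set
\[
\varphi_j=(\varphi_{j-1}-g_j)/B_j\quad\text{on }\mathcal O .
\]
This function is analytic. By (I2) and the maximum principle on each component,
\[
\sup|\varphi_j|\le K(\varrho)(1+K(\varrho))\sup|\varphi_{j-1}| .
\]
The function $c^{(1)}=g_1+B_1g_2+\dots+B_1\cdots B_{m-1}g_m$ satisfies $\varphi_0-c^{(1)}=B_1\cdots B_m\varphi_m$. It therefore agrees with $\varphi_0$ at every $s_{j,n}$. Moreover $\|c^{(1)}\|_\infty\le K_1\delta$, where $K_1$ does not depend on $\delta$ or $\eta$.

The numbers $-\sinh(\tau_js_{j,n})-\varphi_0(s_{j,n})$ are $O(\eta)$, uniformly in $j$ and $n$. By (I1), they are interpolated on the whole family by a function $c^{(2)}$ of norm at most $K(\varrho')\,O(\eta)$. Choose first $\delta$ and then $\eta$ so small that $c=c^{(1)}+c^{(2)}$ satisfies
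\begin{equation}\label{interp}
\|c\|_\infty\le b/2,\qquad c(s_{j,n})=-\sinh(\tau_js_{j,n})\quad\text{for all }j,n .
\end{equation}
The data are symmetric under conjugation, so we may replace $c$ by $(c(s)+\overline{c(\bar s)})/2$.

\emph{Step 3: stability.} Let $F_j=\sinh(\tau_js)+c$. By \eqref{outside}, $|F_j|\ge b$ in $\Pi$ outside the discs $D_{j,n}$. By Rouch\'e's theorem, $F_j$ has exactly one zero in $D_{j,n}$, and this zero is $s_{j,n}$. The maximum principle gives $|(s-s_{j,n})/F_j(s)|\le2\varrho/b$ on $D_{j,n}$. Since $\Re s_{j,n}\le-\eta$, the function $1/F_j$ is bounded on $\Re s>-\eta/2$.

\emph{Step 4: the commensurable case.} Let every $\tau_j$ be an integer multiple of $\tau$. Each point of $(2\pi i/\tau)\mathbb Z$ is the centre of a disc $D_{j,n}$ for every $j$, with $n$ even. Treat these components as translates of $\Omega_0$. Choose $t_\Omega$ for the components between $0$ and $2\pi i/\tau$, and extend the choice by conjugation and with period $4\pi i/\tau$. The conditions \eqref{interp} then have this period. By Montel's theorem, averages of translates of $c$ have a limit that is periodic and satisfies \eqref{interp}. After symmetrization, this limit is a real power series in $e^{-\tau s/2}$ that converges uniformly on $\Re s\ge-1/2$. A long partial sum retains a positive lower bound for every $|F_j|$ on $\Re s>-\eta/2$.
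\end{proof}

\begin{theorem}\label{finite}
Every finite set of lengths is stabilized by one controller. One can take $C_0$ constant and $C_1$ stable and diagonal, both arbitrarily small on $\Re s\ge0$. If the lengths are commensurable, the entries of $C_1$ can be taken to be Dirichlet polynomials, so that the controller is a delay controller.
\end{theorem}

\begin{proof}
For $k=1,2$, let $c_k$ be given by Lemma \ref{scalar} with $\tau_j=L_j\zeta_k$. Apply Lemma \ref{freq}(b) to $C_1=\diag(c_1,c_2)$, for which $H_1(0)=\diag(1/c_1(0),1/c_2(0))$ is invertible.
\end{proof}

\section{Lack of Stabilizability for Infinite Families}

Let $\zeta=(\zeta_1,\zeta_2)$, and let $\G$ be the closure of the line $\{t\zeta:t\in\R\}$ in $(\R/2\pi\mathbb Z)^2$. This group is a circle or the whole torus. By compactness, the line is uniformly dense: for each $\varepsilon>0$ there is $R$ such that $t\mapsto t\zeta$ maps every interval of length $R$ onto an $\varepsilon$-dense subset of $\G$. For $z\in\mathbb C$ and $\theta\in\G$, put
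\[
X(z,\theta)=\diag\big(\sinh(z\zeta_1+i\theta_1),\ \sinh(z\zeta_2+i\theta_2)\big).
\]
Then $S_L(s)=X(Ls,0)$ and $X(z+it,\theta)=X(z,\theta+t\zeta)$.

We use one classical consequence of almost periodicity \cite[Ch.~VI]{Levin}:
\begin{itemize}
\item[(Z)] In an open vertical strip, a Dirichlet polynomial either has infinitely many zeros or is bounded away from zero on every closed substrip of finite width.
\end{itemize}
Four lemmas prepare the theorem. The first compares each closed loop with a fixed one.

\begin{lemma}\label{delta}
Let a controller stabilize $L_0$. For $X=\diag(x_1,x_2)$ define
\[
\Delta(s,X)=\det\big(I+G_{L_0}(s)(X-S_{L_0}(s))\big).
\]
\begin{itemize}
\item[\textup{(P1)}] $\Delta(s,X)=a(s)x_1x_2+b_1(s)x_1+b_2(s)x_2+c(s)$, with stable coefficients.
\item[\textup{(P2)}] There are $K,\sigma_0>0$ such that $|b_1|+|b_2|+|c|\le K|a|$ and $K^{-1}\le|a|e^{L_0\Sigma\Re s}\le K$ for $\Re s\ge\sigma_0$.
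\item[\textup{(P3)}] $\Delta(s,X(L_0s,\theta_0))\equiv1$ for some $\theta_0\in\G$.
\end{itemize}
If the controller also stabilizes $L$, then
\begin{equation}\label{ratio}
\Delta(s,S_L(s))=\exp\big((L-L_0)\Sigma s+h(s)\big),
\end{equation}
where $h$ is stable and tends to zero uniformly as $\Re s\to\infty$.
\end{lemma}

\begin{proof}
For large $\Re s$ the matrix $C$ is bounded, and $\Delta(s,X)=\det G_{L_0}\cdot\det(X+C)$. Also $4e^{-L\Sigma s}\det(S_L+C)\to1$ uniformly as $\Re s\to\infty$. This gives (P2), with $a=\det G_{L_0}$. On vertical strips the coefficients are bounded by Lemma \ref{freq}(a), so (P1) holds. Property (P3) holds with $\theta_0=0$.

The reciprocal of $\Delta(s,S_L)$ is $\det(I-G_L(S_L-S_{L_0}))$. Hence $e^{-(L-L_0)\Sigma s}\Delta(s,S_L)$ is stable, has a stable reciprocal, and tends to $1$ uniformly as $\Re s\to\infty$. Let $h$ be the logarithm that tends to zero. Its real part is bounded, so $h'$ is bounded on a slightly smaller half-plane. Integration along horizontal lines shows that $h$ is stable.
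\end{proof}

The next lemma is of Hermite--Biehler type. It reflects the fact that the free beam conserves energy.

\begin{lemma}\label{real}
Let $\Phi(z)=ax_1x_2+b_1x_1+b_2x_2+c$, where $x_k=\sinh(z\zeta_k+i\theta_k)$, the coefficients are complex constants, and $a\ne0$. If $\Phi$ has no zeros in $\Re z>0$, then $\Phi/a$ is real on the imaginary axis.
\end{lemma}

\begin{proof}
Take $a=1$ and let
\[
\Phi^\#(z)=\overline{\Phi(-\bar z)}=x_1x_2-\bar b_1x_1-\bar b_2x_2+\bar c .
\]
The function $e^{-\Sigma z}\Phi$ is a Dirichlet polynomial with nonzero constant term. By (Z), it is bounded away from zero on $\Re z\ge\varepsilon$ for each $\varepsilon>0$. Thus $\Phi^\#(z-\varepsilon)/\Phi(z+\varepsilon)$ is bounded and analytic on $\Re z\ge0$, and it has modulus one on the boundary. The maximum principle and the limit $\varepsilon\to0$ give $|\Phi^\#/\Phi|\le1$ for $\Re z>0$.

If $\Phi^\#\ne\Phi$, then $\Phi^\#/\Phi=1+c_0e^{-\lambda z}(1+o(1))$ uniformly as $\Re z\to\infty$, for some $c_0\ne0$ and $\lambda>0$. This has modulus greater than one at suitable points. Hence $\Phi^\#=\Phi$.
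\end{proof}

\begin{lemma}\label{key}
Let $\Delta$ be any function with properties \textup{(P1)--(P3)}. There is a real $\omega$, with $a(i\omega)\ne0$, such that $z\mapsto\Delta(i\omega,X(z,\theta))$ has a zero in $\Re z>0$ for every $\theta\in\G$.
\end{lemma}

\begin{proof}
By (P2), $a$ is not constant. The bounded harmonic function $\Im a$ therefore cannot vanish on the whole imaginary axis. Choose $\omega$ with $a(i\omega)\notin\R$, and suppose that some $\theta$ gives no zero in $\Re z>0$. By Lemma \ref{real}, the number $\Delta(i\omega,X(0,\theta'))/a(i\omega)$ is real for $\theta'=\theta+t\zeta$, and by density it is real for all $\theta'\in\G$. For $\theta'=\theta_0+\omega L_0\zeta$ it equals $1/a(i\omega)$ by (P3). This is a contradiction.
\end{proof}

\begin{lemma}\label{dense}
Let $L_n\to L_*\in[0,\infty)$, with $L_n\ne L_*$. For every $l\ge1$ there is $\omega_l\in\R$ such that $\{\omega_lL_n\zeta:n\ge l\}$ is $(1/l)$-dense in $\G$.
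\end{lemma}

\begin{proof}
Translation preserves density, so we may replace $L_n$ by $\delta_n=L_n-L_*$. Let $\varepsilon=1/(3l)$. Take an $\varepsilon$-net $\theta^1,\dots,\theta^N$ of $\G$, and take $R$ as in the statement of uniform density. Choose $l\le n_1<\dots<n_N$ such that $NR|\zeta|\,|\delta_{n_j}/\delta_{n_{j'}}|<\varepsilon$ whenever $j'<j$. Then choose $t_N,t_{N-1},\dots,t_1\in[0,R]$, in this order, such that
\[
\Big(t_j+\delta_{n_j}\sum_{j'>j}t_{j'}/\delta_{n_{j'}}\Big)\zeta
\]
is within $\varepsilon$ of $\theta^j$. For $\omega_l=\sum_jt_j/\delta_{n_j}$, the point $\omega_l\delta_{n_j}\zeta$ is within $2\varepsilon$ of $\theta^j$.
\end{proof}

\begin{theorem}\label{infinite}
Every controller \eqref{law} stabilizes at most finitely many lengths. Consequently, a set of lengths is stabilized by one controller if and only if it is finite.
\end{theorem}

\begin{proof}
The second statement follows from the first and Theorem \ref{finite}. Suppose that a controller stabilizes infinitely many lengths. Select distinct ones $L_0,L_1,\dots$ with $L_n\to L_*\in[0,\infty]$ and $L_n\ne L_*$. Let $\Delta$ be as in Lemma \ref{delta}. By \eqref{ratio}, none of the functions $\Delta(s,S_{L_n}(s))$ vanishes in $\Re s>0$.

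\emph{Case 1: $L_*=\infty$.} Take $\omega$ from Lemma \ref{key}, and pass to a subsequence with $\omega L_n\zeta\to\theta$. At $s=i\omega+z/L_n$, the functions $\Delta(s,S_{L_n}(s))$ converge to $\Delta(i\omega,X(z,\theta))$, locally uniformly in $z$. The limit is not identically zero and has a zero in $\Re z>0$. This contradicts Hurwitz's theorem.

\emph{A limit of translates for $L_*<\infty$.} Take $\omega_l$ from Lemma \ref{dense}. By Montel's theorem and a diagonal argument, along a subsequence of $l$ we have
\[
\Delta(s+i\omega_l,X)\to\Delta^*(s,X),\qquad \omega_lL_n\zeta\to\theta_n\quad\text{for each fixed }n\ge0 .
\]
The limit $\Delta^*$ has properties (P1)--(P3). Denote its leading coefficient by $a^*$. From \eqref{ratio},
\begin{equation}\label{ratiostar}
\Delta^*(s,X(L_ns,\theta_n))=\exp\big((L_n-L_0)\Sigma s+h_n^*(s)\big),\qquad h_n^*\text{ stable}.
\end{equation}
Given $\theta\in\G$, choose $n_l\ge l$ with $\omega_lL_{n_l}\zeta\to\theta$. The translates by $i\omega_l$ of the functions $\Delta(s,S_{L_{n_l}}(s))$ converge to
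\[
g_\theta(s):=\Delta^*(s,X(L_*s,\theta)).
\]
By Hurwitz's theorem,
\begin{equation}\label{dich}
\text{for each }\theta\in\G,\text{ either }g_\theta\equiv0\text{ or }g_\theta\text{ has no zeros in }\Re s>0 .
\end{equation}

\emph{Case 2: $0<L_*<\infty$.} Let $\Psi_s(z)=e^{-\Sigma z}\Delta^*(s,X(L_*s+z,0))$. This is a Dirichlet polynomial in $z$, with fixed exponents and with coefficients that are continuous in $s$. Hence the functions
\[
m_0(s)=\inf_{\Re z=0}|\Psi_s(z)|=\min_{\theta\in\G}|g_\theta(s)|,\qquad
m_+(s)=\inf_{\Re z\ge0}|\Psi_s(z)|
\]
are continuous. For large $\Re s$ the term $a^*x_1x_2$ dominates by (P2), so $m_0(s)\ge m_+(s)>0$. It follows from \eqref{dich} that $m_0>0$ throughout $\Re s>0$.

If $m_+(s)>0$, the maximum principle for $1/\Psi_s$ gives $m_+(s)=m_0(s)$. Thus $m_+/m_0$ is continuous on $\Re s>0$, takes only the values $0$ and $1$, and equals $1$ far to the right. It is therefore identically $1$. So $\Psi_s$ has no zeros in $\Re z\ge0$ whenever $\Re s>0$.

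Now take $\omega$ from Lemma \ref{key}, applied to $\Delta^*$, and let $s\to i\omega$. The limit
\[
\Psi_{i\omega}(z)=e^{-\Sigma z}\Delta^*(i\omega,X(z,\omega L_*\zeta))
\]
is not identically zero and has a zero in $\Re z>0$. This contradicts Hurwitz's theorem.

\emph{Case 3: $L_*=0$.} Here $g_\theta(s)=\Delta^*(s,X(0,\theta))$. On a half-plane $\Re s>-\sigma$, these functions are uniformly bounded and uniformly Lipschitz in $\theta$. By (P3), $g_\theta(i\omega)=1$ when $\theta=\theta_0+\omega L_0\zeta$. By uniform density, there is $R$ such that, for every $\theta$, each segment of length $R$ on the imaginary axis contains a point where $|g_\theta|\ge1/2$. So neither a function $g_\theta$ nor a limit of vertical translates of such functions vanishes identically. From \eqref{dich} and the theorems of Montel and Hurwitz, we obtain
\[
|g_\theta(\sigma_0+i\omega)|\ge c_0>0\qquad(\omega\in\R,\ \theta\in\G).
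\]
Since $\G$ is a circle or a torus, we can write
\[
g_\theta(\sigma_0+i\omega)=\chi(\theta)e^{H(\omega,\theta)},
\]
where $\chi$ is a character of $\G$ and $H$ is continuous. The lower bound and the Lipschitz bound show that $H(\omega,\theta)-H(\omega,0)$ is bounded. Define $\lambda\in\R$ by $\chi(t\zeta)=e^{i\lambda t}$.

For large $n$, the left side of \eqref{ratiostar} at $s=\sigma_0+i\omega$ differs from $g_{\theta_n+\omega L_n\zeta}(\sigma_0+i\omega)$ by less than $c_0/2$, for all $\omega$. Comparing continuous arguments gives
\[
(L_n-L_0)\Sigma\,\omega=\lambda L_n\omega+\Im H(\omega,0)+O(1),\qquad\omega\in\R .
\]
Subtracting these relations for two values of $n$ shows that $\lambda=\Sigma$. Hence $\Phi(z)=\Delta^*(\sigma_0,X(z,0))$ satisfies
\begin{equation}\label{wind}
\Phi(it)=g_{t\zeta}(\sigma_0)\ne0,\qquad \arg\Phi(it)=\Sigma t+O(1).
\end{equation}

The Dirichlet polynomial $\Psi=e^{-\Sigma z}\Phi$ thus has bounded argument on the imaginary axis. It tends to $a^*(\sigma_0)/4\ne0$ uniformly as $\Re z\to\infty$. Along horizontal segments free of zeros, its argument changes by a uniformly bounded amount. Indeed, its real part there is a real exponential sum with at most nine terms, so it has at most eight zeros or vanishes identically. The argument principle on tall rectangles shows that $\Psi$ has finitely many zeros in $\Re z>0$. By (Z) it has none. Lemma \ref{real} now says that $\Phi(it)/a^*(\sigma_0)$ is real, which contradicts \eqref{wind}.
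\end{proof}

\section{Stabilization by Delay Controllers}

Fix $L_1<L_2$ and put $\lambda_0=(L_2-L_1)\Sigma$. To a pair of signs $\nu=(\nu_1,\nu_2)\in\{1,-1\}^2$ we attach the positive numbers
\[
\lambda_k=(L_2-\nu_kL_1)\zeta_k,\qquad k=1,2 .
\]
If $e^{s\lambda_k}=\nu_k$ for both $k$, then $S_{L_1}(s)=S_{L_2}(s)$, and the controller cannot tell the two beams apart. This leads to the following condition.
\begin{itemize}
\item[(R)] For each of the four pairs $\nu$, at least one of the following holds:
\begin{itemize}
\item[(a)] $n_1\lambda_1+n_2\lambda_2=0$ and $\nu_1^{n_1}\nu_2^{n_2}=-1$ for some integers $n_1,n_2$;
\item[(b)] $\lambda_0\in\Q\lambda_1+\Q\lambda_2$.
\end{itemize}
\end{itemize}

\begin{lemma}\label{nec}
If a delay controller stabilizes $L_1$ and $L_2$, then \textup{(R)} holds.
\end{lemma}

\begin{proof}
By \eqref{ratio}, with $L_0=L_1$, $L=L_2$ and $G=G_{L_1}$,
\begin{equation}\label{two}
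\det\big(I+G(S_{L_2}-S_{L_1})\big)=e^{\lambda_0s+h},
\end{equation}
where $G$ and $h$ are stable. Far to the right, $C=C^{\rm ap}+O(1/|s|)$, where $C^{\rm ap}$ is an absolutely convergent power series in the delay variables of the controller.

By Dirichlet's approximation theorem, there are $\omega_l\to\infty$ such that $e^{i\omega_l\lambda}\to1$ whenever $\lambda$ is one of the controller delays or one of the numbers $L_j\zeta_k$. Along a subsequence, the translates of $G$ and $h$ by $i\omega_l$ converge to stable functions $G^*$ and $h^*$ that again satisfy \eqref{two}. Far to the right, $G^*=(S_{L_1}+C^{\rm ap})^{-1}$, and $h^*$ is the principal logarithm of a function close to $1$. Both are therefore almost periodic on vertical lines there. The three-lines theorem, applied to $G^*(s+it)-G^*(s)$ and $h^*(s+it)-h^*(s)$, shows that they are almost periodic on the imaginary axis.

Almost periodic functions extend continuously to the Bohr compactification of $\R$ \cite[\S1.8]{Rudin}. This is the compact group of all homomorphisms $\chi$ from $\R$ to the unit circle, continuous or not, with the topology of pointwise convergence. The function $\omega\mapsto e^{i\omega\lambda}$ extends as $\chi\mapsto\chi(\lambda)$. By density, \eqref{two} for $G^*,h^*$ holds on this group.

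Suppose that (a) and (b) both fail for some $\nu$. Since (a) fails, $\lambda_k\mapsto\nu_k$ defines a homomorphism on $\mathbb Z\lambda_1+\mathbb Z\lambda_2$. It extends to a homomorphism $\chi_0$ on $\R$, because the circle group is divisible. Since (b) fails, there is a $\Q$-linear map $\ell:\R\to\R$ with $\ell(\lambda_1)=\ell(\lambda_2)=0$ and $\ell(\lambda_0)=1$. On the continuous path $\chi_t=\chi_0e^{it\ell}$ we have $\chi_t(\lambda_k)=\nu_k$, and hence $S_{L_1}=S_{L_2}$. Thus \eqref{two} reads
\[
1=\chi_0(\lambda_0)\exp\big(it+h^*(\chi_t)\big),\qquad t\in\R .
\]
So the continuous function $it+h^*(\chi_t)$ is constant. This is impossible, since $h^*$ is bounded.
\end{proof}

For the converse we follow the classical reduction of a two-plant problem to interpolation by an invertible stable function \cite{VV,YBL}. Condition (R) turns this into a problem for polynomials in one variable.

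\begin{lemma}\label{suf}
If \textup{(R)} holds, then some delay controller stabilizes $L_1$ and $L_2$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the ring of real Dirichlet polynomials. For $k=1,2$ put
\[
z_k=e^{-sL_1\zeta_k},\qquad u_k=e^{-s(L_2-L_1)\zeta_k},\qquad e_k=(1-u_k)(1+z_k^2u_k),
\]
\[
\phi_k=u_k+e_k=1+z_k^2u_k(1-u_k),\qquad \psi_k=z_ke_k .
\]
Let $Z,W,E$ be the diagonal matrices with entries $z_k,u_k,e_k$. Then $2S_{L_1}=Z^{-1}-Z$ and $2(S_{L_2}-S_{L_1})=E(ZW)^{-1}$.

\emph{Step 1: the controller.} For $q_1,q_2,q_3\in\mathcal P$, define
\begin{equation}\label{youla}
Q=\begin{bmatrix}q_1&1\\q_1q_2-q_3&q_2\end{bmatrix},\qquad
C_1=\tfrac12Z-\tfrac12(I+QZ)^{-1}Q .
\end{equation}
Since $\det(I+QZ)$ has constant term $1$, the matrix $C_1$ has the form required of a delay controller. With $T=W+E+QZE$, direct multiplication gives
\begin{equation}\label{H12}
(S_{L_1}+C_1)^{-1}=2Z(I+QZ),\qquad (S_{L_2}+C_1)^{-1}=2ZWT^{-1}(I+QZ),
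\end{equation}
\[
\det T=\phi_1\phi_2+q_1\psi_1\phi_2+q_2\psi_2\phi_1+q_3\psi_1\psi_2 .
\]
We shall choose $q_1,q_2,q_3$ so that $1/\det T$ is stable.

\emph{Step 2: the attainable determinants.} Parentheses will denote ideals of $\mathcal P$. The element $1-e_k$ has no constant term, so any given exponential divides some power of it. Hence $(e_k,z_1)=(e_k,z_2)=(e_k,u_k)=\mathcal P$. It follows that $(\phi_k,e_k)=\mathcal P$. Also $(\phi_k,z_k)=\mathcal P$, and so $(\phi_k,\psi_k)=\mathcal P$. Therefore $\det T$ can be any element of $\phi_1\phi_2+(\psi_1,\psi_2)$.

The ideals $J=(e_1,e_2)$ and $J'=(z_1,z_2)$ are comaximal, so $J\cap J'=JJ'$. This product lies in $(\psi_1,\psi_2)$. Indeed, multiplying $(e_1,z_2)=\mathcal P$ by $z_1e_2$ gives $z_1e_2\in(\psi_1,\psi_2)$, and $z_2e_1$ is treated in the same way. Since $\phi_k\equiv1$ modulo $J'$ and $\phi_k\equiv u_k$ modulo $J$, the determinant $\det T$ can be any $F\in\mathcal P$ such that
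\begin{equation}\label{cong}
F\equiv1\pmod{J'},\qquad F\equiv e^{-\lambda_0s}\pmod J .
\end{equation}

\emph{Step 3: use of \textup{(R)}.} For each $\nu$, let
\[
J_\nu=(1-\nu_1e^{-\lambda_1s},\ 1-\nu_2e^{-\lambda_2s}).
\]
Its generators are one of the two factors of $e_1$ and one of the two factors of $e_2$. Repeated use of $(x,y)(x,y')\subset(x,yy')$ shows that the product of the four ideals $J_\nu$ lies in $J$.

Modulo $J_\nu$ we have $e^{-\lambda_ks}\equiv\nu_k$. In case (a) this gives $1\equiv-1$, so $J_\nu=\mathcal P$. In case (b), $N\lambda_0\in2\mathbb Z\lambda_1+2\mathbb Z\lambda_2$ for some integer $N\ge1$, so $1-e^{-N\lambda_0s}\in J_\nu$. Take one $N$ that serves all four pairs, and put $\xi=e^{-\lambda_0s/2}$. Then
\[
(1-\xi^{2N})^4\in J,\qquad \xi^n\in J'\ \text{ for some }n\ge1 .
\]

\emph{Step 4: a polynomial without zeros.} Regard $\xi$ as a complex variable. At each $2N$-th root of unity choose a local branch of $\log(\xi^2)$, symmetrically under conjugation. This is possible because $\xi^2$ is positive at the real roots $\pm1$. Hermite interpolation gives a real polynomial $Y$ that matches these branches and their first three derivatives, and that is divisible by $\xi^n$. Then
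\[
e^{Y(\xi)}=P_0(\xi)+\xi^n(1-\xi^{2N})^4g(\xi),
\]
where $g$ is a real entire function and $P_0$ is a real polynomial with
\[
P_0\equiv1\pmod{\xi^n},\qquad P_0\equiv\xi^2\pmod{(1-\xi^{2N})^4}.
\]
Replace $g$ by a long Taylor polynomial. The result is a real polynomial $P$ that satisfies the same congruences and has no zeros in $|\xi|\le2$.

Now $F=P(e^{-\lambda_0s/2})$ satisfies \eqref{cong}, and $1/F$ is stable. Choosing $Q$ with $\det T=F$ makes both matrices in \eqref{H12} stable. The identities \eqref{H12} hold for every matrix $Q$ over $\mathcal P$, and stability persists when a small real multiple of $I$ is added to $Q$. We may therefore assume that $I+Q(0)$ is invertible. Lemma \ref{freq}(b) completes the proof.
\end{proof}

\begin{theorem}\label{pairs}
Let $L_1<L_2$ and $r=(L_2+L_1)/(L_2-L_1)$. A delay controller that stabilizes both lengths exists if and only if at least one of the following holds:
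\begin{itemize}
\item[\textup{(i)}] $L_2/L_1$ is rational;
\item[\textup{(ii)}] $\kappa$ is a quotient of two integers of opposite parity;
\item[\textup{(iii)}] $\kappa$ is a quadratic irrational, $L_2/L_1\in\Q(\kappa)$, and neither $r\kappa$ nor $r/\kappa$ is a rational number whose denominator in lowest terms is even.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemmas \ref{nec} and \ref{suf}, it remains to decide when (R) holds. Note that $\Q(r)=\Q(L_2/L_1)$. Divide $\lambda_0,\lambda_1,\lambda_2$ by $(L_2-L_1)\zeta_1$, so that $\lambda_0=1+\kappa$. For $\nu=(1,1)$, alternative (b) always holds. The other pairs are as follows:
\[
\begin{array}{c|c|l}
\nu&(\lambda_1,\lambda_2)&\text{(a) holds exactly when}\\ \hline
(-1,1)&(r,\kappa)&r/\kappa\text{ is rational with odd denominator}\\
(1,-1)&(1,r\kappa)&r\kappa\text{ is rational with odd denominator}\\
(-1,-1)&(r,r\kappa)&\text{(ii) holds}
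\end{array}
\]
If $r$ is rational, (b) holds in every row. Assume from now on that $r$ is irrational.

If $\kappa$ is rational, (b) holds in the first two rows and fails in the third. So (R) is equivalent to (ii).

Let $\kappa$ be irrational, and put $\mathcal V=\Q+\Q\kappa$. In the first row, (b) holds exactly when $r\in\mathcal V$ and $r/\kappa\notin\Q$. In the second row, (b) holds exactly when $r\kappa\in\mathcal V$ and $r\kappa\notin\Q$. Thus the first two rows together require precisely that $r,r\kappa\in\mathcal V$ and that neither $r/\kappa$ nor $r\kappa$ is rational with even denominator. Since $r$ is irrational, $r,r\kappa\in\mathcal V$ holds if and only if $\kappa$ is quadratic and $r\in\Q(\kappa)$. In that case $r\mathcal V=\mathcal V$, so (b) holds in the third row. Hence (R) is equivalent to (iii).
\end{proof}

\begin{corollary}\label{generic}
Suppose that $\kappa$ is neither a quadratic irrational nor a quotient of integers of opposite parity. Then a set of lengths is stabilized by one delay controller if and only if it is finite and all ratios of its members are rational.
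\end{corollary}

\begin{proof}
Necessity follows from Theorems \ref{infinite} and \ref{pairs}, and sufficiency from Theorem \ref{finite}.
\end{proof}

For example, if $\kappa=1/2$, any two lengths share a delay controller. If $\kappa=1/3$, only commensurable lengths do. If $\kappa=1/\sqrt2$, the lengths $1$ and $\sqrt2$ share a delay controller, while $1$ and $\sqrt3$ do not.

For incommensurable lengths, cases (ii) and (iii) depend on coupling the two waves, as \eqref{youla} does. If $C$ is diagonal, the proof of Lemma \ref{nec} applies to each wave separately. The sign $\nu_k=-1$ then gives $L_2-L_1\in\Q\,(L_2+L_1)$, so the lengths must be commensurable.

\section{Conclusion \& Future Work}

For the undamped model \eqref{pde} with a fixed material, a non-collocated linear time-invariant controller can serve any finite list of lengths and no infinite one. In particular, for every choice of positive gains, the observer of \cite{ORK} stabilizes at most finitely many lengths. Under the hypothesis of Corollary \ref{generic}, these lengths are commensurable.

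Three questions remain open here. For the two exceptional classes of $\kappa$, we have not classified the sets of three or more lengths, not all commensurable, that share a delay controller. We have not estimated the best common decay rate of a finite family. Finally, the finiteness theorem relies on the absence of damping. In view of \cite{BCH}, it would be useful to know how the stabilizable sets grow when a small viscosity is added.

\end{document}
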